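\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\setlist{nosep}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\SOS}{S_{\rm OS}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lower Bounds for Stochastic Algorithms of Every Order in\\ Nonconvex--Concave Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the oracle complexity of stochastic nonconvex--concave minimax optimization at every order of smoothness. Let $L$ be the smoothness constant, $D$ the dual radius, $\Delta$ the initial gap of the value function, and $\sigma$ the noise level. For every fixed $p\ge1$, we prove that any randomized algorithm needs $\Omega(L^3D^2\Delta\sigma^2\varepsilon^{-6})$ oracle rounds to find an $\varepsilon$-stationary point of the Moreau envelope, even when the objective and every sample have Lipschitz derivatives up to order $p$. Stochastic first-order methods already attain this rate. The bound holds for an oracle that returns far more than derivatives: each query reveals the entire sample function on a ball of radius $\Theta(D/\sqrt{\log(LD/\varepsilon)})$, and samples may be reused adaptively. When $\Delta\le LD^2$, it holds even if all dependence on the primal variable is known in advance, so that the only unknown is one convex function of the dual variable. We prove the same bound for quantum algorithms. In contrast, higher-order information improves the accuracy exponent both in stochastic nonconvex minimization and in noiseless nonconvex--concave optimization. The proof stores a chain of $\Theta(\varepsilon^{-2})$ stages in a bounded dual domain by arranging the stages as a smooth binary counter.
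\end{abstract}

\noindent\textbf{Keywords:} nonconvex--concave minimax optimization, stochastic lower bounds, higher-order smoothness, ball oracles, randomized and quantum algorithms

\section{Introduction}

Robust and adversarial learning lead to problems of the form
\[
\min_{x\in X}\Phi(x),\qquad \Phi(x):=\max_{y\in Y}F(x,y),\qquad F(x,y)=\E_\xi f(x,y;\xi),
\]
in which $F$ is smooth, concave in $y$, and possibly nonconvex in $x$. In this nonconvex--concave (NC--C) setting $\Phi$ need not be differentiable, and the standard goal is a point where its Moreau envelope has gradient norm at most $\varepsilon$.

Stochastic gradient methods reach this goal with $O(\varepsilon^{-6})$ oracle calls \cite{sapd,spde}. In stochastic nonconvex minimization, two kinds of extra information improve on plain stochastic gradients: repeated evaluation of one sample, and stochastic Hessians. Each lowers the exponent from $4$ to $3$ \cite{spider,second}. Song and Xu \cite{songxu} showed that the first does not lower the NC--C exponent for zero-respecting algorithms. They asked whether the barrier belongs to the problem itself or to their restriction on algorithms.

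There is good reason to expect higher-order information to help. Exact Hessians reduce the noiseless NC--C complexity from $\varepsilon^{-3}$ to $\varepsilon^{-18/7}$ \cite{apcr}. Moreover, the stochastic hard instances of \cite{wugu,songxu} bend at scale $\varepsilon$ in the primal variable, so their Hessians are far from Lipschitz. Stretching such an instance until its $p$th derivative is Lipschitz leaves about $\varepsilon^{-(p+1)/p}$ stages, each costing about $\varepsilon^{-2(p+1)/p}$ samples. For $p=2$ this count gives only $\varepsilon^{-9/2}$.

We show that no improvement is possible. The complexity is $\Theta(\varepsilon^{-6})$ at every order of smoothness, for all randomized algorithms, and for every oracle that describes a sample near the query point. Here ``near'' may mean any distance up to a constant multiple of $D/\sqrt{\log(1/\varepsilon)}$.

\subsection{Related work}

\paragraph{Nonconvex optimization.}
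Carmon et al.\ \cite{carmon} proved that exact $p$th-order methods need $\Omega(\varepsilon^{-(p+1)/p})$ queries, which is tight. With stochastic gradients the optimal exponent is $4$ under bounded variance and $3$ under mean-squared smoothness \cite{arjevani,spider}. With stochastic derivatives of any order $p\ge2$ it is $3$ \cite{second}. Our main theorem is the NC--C counterpart of this last result. Oracles that act on a whole ball were studied for convex minimization in \cite{ball}. Quantum variance reduction gives dimension-dependent speedups \cite{sidford}, while \cite{garg,zhangli} rule out dimension-free speedups for several minimization problems.

\paragraph{Nonconvex--concave minimax optimization.}
With exact gradients, the deterministic complexity is $\Theta(\varepsilon^{-3})$ \cite{pan}. Wu, Gu, and Yang \cite{wugu} proved the stochastic bound $\Omega(\varepsilon^{-6})$ for zero-respecting algorithms, and Song and Xu \cite{songxu} extended it to same-sample queries under mean-squared smoothness. Wu et al.\ \cite{finitesum} characterized finite sums for all randomized first-order algorithms. With about $\varepsilon^{-4}$ individually smooth components, their bound is $\Theta(\varepsilon^{-6})$. All of these results concern gradients and first-order smoothness. The closest higher-order result is the optimal rate $\varepsilon^{-18/7}$ for exact Hessians \cite{apcr}, which concerns $p=2$ and a noiseless pointwise oracle.

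\paragraph{Techniques taken from earlier work.}
From \cite{songxu} we take the product weights and the idea of placing all noise in a coupling between two dual coordinates. The quadratic term that copies primal variables into dual variables appears in the strongly concave constructions of \cite{lift,songxu}. Flat regions and random hidden directions are standard \cite{woodworth,carmon}. Splitting a hidden direction into orthogonal pieces, one per sample, is used in \cite{finitesum}. Our quantum proof combines the hybrid argument \cite{bbbv,garg} with the rank method \cite{bz}.

\subsection{Main results and contributions}

\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=4pt]
\item \textbf{A tight lower bound at every order.}
Theorem~\ref{thm:main} proves the bound $\Omega(L\Delta\varepsilon^{-2}+L^3D^2\Delta\sigma^2\varepsilon^{-6})$ for all randomized algorithms that see each sample on a ball. The samples are infinitely differentiable, and their noise is bounded surely in every derivative up to order $p+1$. For $\varepsilon\le\sigma$ the bound is tight in all parameters, with no logarithmic loss (Corollary~\ref{cor:tight}).

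\item \textbf{Hardness with a known nonconvex part.}
When $\Delta\le LD^2$, the hard objective is $H(x)+\ip{\Psi(x)}{y}-g(y)$, where $H$ and $\Psi$ are known and $g$ is convex. Thus the barrier survives exact, global knowledge of every term that involves $x$.

\item \textbf{A complementary quantum lower bound.}
Theorem~\ref{thm:quantum} gives the same bound when query points and sample indices may be placed in superposition.
\end{enumerate}

\medskip
The main difficulty is the bounded dual domain. A primal step of length $\varepsilon$ can be copied to a much longer dual step, on which the objective varies slowly. An ordinary chain keeps all completed coordinates nonzero, however, and then $\varepsilon^{-2}$ long steps do not fit inside $Y$. We replace the chain by a binary tree in which a completed node lets its descendants return to zero. Only two coordinates per height are then needed at any time. Primal step lengths grow by a factor $3/2$ per height. This factor exceeds $\sqrt2$, which keeps the curvature bounded, and is less than $2$, which keeps the gap proportional to the number of leaves.

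\begin{table}[t]
\centering\small
\caption{Selected bounds for Moreau-envelope stationarity in NC--C problems. The order is that of the highest Lipschitz derivative. ZR stands for zero-respecting.}
\label{tab}
\medskip
\begin{tabular}{@{}lclll@{}}
\toprule
Oracle & Order & Algorithms & Reference & Complexity\\
\midrule
Exact gradient & 1 & Deterministic & \cite{pan} & $\Theta(\varepsilon^{-3})$\\
Exact Hessian & 2 & Randomized & \cite{apcr} & $\Theta(\varepsilon^{-18/7})$\\
\midrule
Stochastic gradient & 1 & ZR & \cite{wugu} & $\Omega(\varepsilon^{-6})$\\
Same-sample gradients & 1 & ZR & \cite{songxu} & $\Omega(\varepsilon^{-6})$\\
Gradients of $\varepsilon^{-4}$ components & 1 & Randomized & \cite{finitesum} & $\Theta(\varepsilon^{-6})$\\
\textbf{Whole sample on a ball} & \textbf{any} & \textbf{Randomized} & Corollary~\ref{cor:tight} & $\Theta(\varepsilon^{-6})$\\
\textbf{Whole sample on a ball} & \textbf{any} & \textbf{Quantum} & Theorem~\ref{thm:quantum} & $\Omega(\varepsilon^{-6})$\\
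\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} places these results beside earlier ones.

\paragraph{Notation.}
Norms are Euclidean, and $\|\nabla^kF(z)\|:=\max_{\|h\|=1}|\nabla^kF(z)[h,\dots,h]|$. We write $q_+:=\max\{q,0\}$. The letter $C$ denotes a universal constant and $C_k$ a constant that depends only on $k$. Their values may change from line to line.

\paragraph{Organization.}
Section~\ref{sec:setup} gives the model, and Section~\ref{sec:frame} the components of the hard instance. Section~\ref{sec:main} proves the main theorem and its tightness. Section~\ref{sec:quantum} treats quantum algorithms, and Section~\ref{sec:end} concludes. The appendices verify the analytic properties of the construction.

\section{Problem setup and oracle complexity}\label{sec:setup}

\subsection{Problem classes and stationarity}

The set $X$ is closed and convex and contains the origin. The set $Y$ is nonempty, compact, and convex. Both are known to the algorithm and may have any finite dimension.

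\begin{definition}[NC--C class of order $p$]
For an integer $p\ge1$ and $L,\Delta,D>0$, the class $\mathcal F_p(L,\Delta,D)$ consists of the functions $F$ that are $C^{p+1}$ near $X\times Y$ and satisfy:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\|\nabla^kF(z)\|\le LD^{2-k}$ for $z\in X\times Y$ and $2\le k\le p+1$;
\item $F(x,\cdot)$ is concave on $Y$ for every $x\in X$;
\item $\|y\|\le D$ for every $y\in Y$;
\item $\Phi(0)-\inf_X\Phi\le\Delta$.
\end{enumerate}
\end{definition}

\begin{definition}[Optimization stationarity]
Let $x^+$ minimize the $L$-strongly convex function $\Phi+L\|\cdot-x\|^2$ over $X$. Put $\SOS(x):=2L\|x-x^+\|$. This is the gradient norm of the Moreau envelope with parameter $1/(2L)$. An output $\widehat x$ is $\varepsilon$-stationary if $\E\,\SOS(\widehat x)\le\varepsilon$.
\end{definition}

\subsection{Stochastic oracle models}

\begin{definition}[Regular samples]
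A family $f(\cdot;\xi)$ of $C^{p+1}$ functions is \emph{$(p,\sigma)$-regular} for $F$ if $\E f=F$, $\E\nabla f=\nabla F$, and, for every $\xi$,
\[
\|\nabla^kf(z;\xi)-\nabla^kF(z)\|\le\sigma D^{1-k},\qquad z\in X\times Y,\quad 1\le k\le p+1.
\]
\end{definition}

This condition implies both bounded variance and mean-squared smoothness. The powers of $D$ make the definitions scale invariant. Other positive bounds on the derivatives give the same exponent, as explained after Theorem~\ref{thm:main}.

\begin{definition}[Ball oracle]
For $r\ge0$, let $B_r(z):=\{z'\in X\times Y:\|z'-z\|\le r\}$. Given $z\in X\times Y$ and a sample $\xi$, the oracle of radius $r$ returns the exact value $F(z)$, all derivatives of $f(\cdot;\xi)$ that exist at $z$, and the restriction of $f(\cdot;\xi)$ to $B_r(z)$.
\end{definition}

Radius zero already covers stochastic Newton and tensor methods. A positive radius also permits any computation on the sample inside the ball, including exact local optimization.

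\subsection{Algorithm class and complexity}

\begin{definition}[Randomized algorithms with sample reuse]
In each round, an algorithm with batch size $K$ chooses up to $K$ feasible points and either a fresh sample or any earlier sample. It receives the oracle's answers at those points for that sample. Its choices and its output $\widehat x\in X$ are arbitrary measurable functions of a random seed and of the answers from earlier rounds.
\end{definition}

A lower bound on rounds is also a lower bound on oracle calls. The batch size is arbitrary but fixed before the dimension is chosen. Some such condition is needed for unrestricted algorithms, since sufficiently many exact values of $F$ recover its gradient by finite differences.

\section{Hard-instance framework}\label{sec:frame}

We introduce a tree that orders the stages, a gate that makes each stage expensive, and a bound on guessing hidden directions. Fix a $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, and $S'>0$ on $(0,1)$.

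\subsection{A tree-weighted zero-chain}

Define
\[
s(t):=S(t-2),\qquad R(t):=1-S\Big(\frac{t-1}3\Big),\qquad P(t):=1-S\Big(\frac{t+2}6\Big).
\]
There is a universal $c_s\in(0,1]$ with $R'\le-c_s$ on $[2,3]$ and $P'\le-c_s$ on $[-1,2]$. For $t\le1$ we have $s(t)=0$ and $R(t)=1$. The function $P$ starts a coordinate moving, and $R$ carries it across the interval on which $s$ changes from $0$ to $1$.

Take a complete binary tree of height $J\ge0$, with root $o$ and leaf set $\mathcal L$. A node $a$ has height $h(a)$, with $h(a)=0$ for leaves. An internal node $a$ has children $a0$ and $a1$. Let $\prec$ be the order that lists the left subtree, then the right subtree, and then the node itself.

Every node has a variable $t_a\in\R$, and we write $s_a:=s(t_a)$. Every leaf also has parameters $\ell_a\in[0,4]$ and $\kappa_a\in[0,1]$. Set
\[
\omega_j:=(3/2)^j,\qquad B_j:=12\cdot2^j-7\omega_j,\qquad E_j:=B_j+\omega_j+\omega_{j+1}.
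\]
The \emph{switch} at $a$ between two values $A,A'$ is
\[
[A\mid A']_a:=\omega_{h(a)}R(t_a)+(1-s_a)A+s_aA'.
\]
For a leaf, let $G_a:=\ell_a+\kappa_aP(t_a)$. For a node of height $j+1$, let
\begin{equation}\label{eq:rec}
G_a:=\Big[\,G_{a0}+E_j\ \Big|\ \big[\,G_{a1}+\omega_{j+1}\ \big|\ \omega_{j+1}P(t_a)\,\big]_{a1}\Big]_{a0}.
\end{equation}
The tree chain is $\varphi(t,\ell,\kappa):=[G_o\mid0]_o$. Its weights are defined from the root down:
\[
U_o:=1,\qquad W_a:=U_a(1-s_a),\qquad U_{a0}:=W_a,\qquad U_{a1}:=W_as_{a0}.
\]
Put $V_a:=W_as_{a0}s_{a1}$ for internal nodes and $V_a:=W_a\kappa_a$ for leaves. All weights are nonnegative, and
\begin{equation}\label{eq:weights}
W_a=W_{a0}+W_{a1}+V_a\quad(a\notin\mathcal L),\qquad \sum_{h(a)=j}W_a\le1\quad(0\le j\le J).
\end{equation}

\begin{lemma}[Properties of the tree chain]\label{lem:tree}
The following hold for every $J\ge0$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
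\item \textbf{Range and leaf terms.} We have $0\le\varphi\le12\cdot2^J$. The difference $\varphi-\sum_{a\in\mathcal L}W_a(\ell_a+\kappa_aP(t_a))$ depends only on $t$.
\item \textbf{Monotonicity.} For every node,
\[
\partial_{t_a}\varphi\le\omega_{h(a)}\big(U_aR'(t_a)+V_aP'(t_a)\big)\le0 .
\]
This derivative vanishes if $U_a=0$ or $|t_a|>4$.
\item \textbf{Derivatives.} Fix $k\ge1$ and a point on a smooth curve $(t,\ell,\kappa)$. Suppose that at this point $|t_a^{(l)}|\le\rho_{h(a)}^l$ and $|\ell_a^{(l)}|,|\kappa_a^{(l)}|\le\rho_0^l$ for $1\le l\le k$. Then the $k$th derivative of $\varphi$ along the curve satisfies
\[
|\varphi^{(k)}|\le C_k\sum_{j=0}^J2^j\bar\rho_j^{\,k},\qquad\bar\rho_j:=\sum_{i\ge j}\rho_i .
\]
For $k\in\{1,2\}$, the right side is at most $C\sum_j2^j\rho_j^k$.
\item \textbf{Zero-chain property.} Fix a node $a$. On the set where $t_b\le1$ for all $b\succeq a$, the function $\varphi$ does not depend on $t_b,\ell_b,\kappa_b$ for $b\succ a$. If $a$ is a leaf and $\kappa_a=0$, it does not depend on $t_a$ there either.
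\end{enumerate}
\end{lemma}

Appendix~\ref{app:tree} contains the proof.

\subsection{A smooth dual gate}

Fix integers $n,d\ge1$. The gate variable $w$ has a block $w^{a,i}\in\R^d$ for each $a\in\mathcal L$ and $0\le i\le n$, and it ranges over $\|w\|\le2$. Given unit vectors $v_{a,i}\in\R^d$, define
\[
e_{a,i}:=\ip{v_{a,i}}{w^{a,i}},\qquad \bar e_a:=\frac1{\sqrt n}\sum_{i=1}^ne_{a,i},\qquad\chi(e):=S(2e-1).
\]
The sample gate for $i\in\{1,\dots,n\}$, and its average over $i$, are
\begin{equation}\label{eq:gate}
\Gamma(w;i):=-\frac{\|w\|^2}2+4\gamma\sqrt n\sum_{a\in\mathcal L}\chi(e_{a,0})\,e_{a,i},
\qquad
\Gamma(w):=-\frac{\|w\|^2}2+4\gamma\sum_{a\in\mathcal L}\chi(e_{a,0})\,\bar e_a .
\end{equation}
We attach the gate to the leaves by setting
\begin{equation}\label{eq:leaf}
\ell_a:=2+e_{a,0},\qquad\kappa_a:=\bar\kappa\,\chi(\bar e_a/\gamma).
\end{equation}
A leaf can start moving only when $\bar e_a$ is large, and each sample gate contains just one of the $n$ pieces of that direction.

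\begin{lemma}[Properties of the gate]\label{lem:gate}
There are universal $\gamma,\bar\kappa\in(0,1/4]$ with $\bar\kappa\|\chi''\|_\infty\le\gamma^2/8$ such that the following hold on $\|w\|\le2$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\nabla^2\Gamma\preceq-\frac12I$ and $\Gamma\le\Gamma(0)=0$.
\item For $k\ge1$, $\|\nabla^k\Gamma\|\le C_k$ and $\|\nabla^k\Gamma(\cdot;i)-\nabla^k\Gamma\|\le C_k\sqrt n$.
\item If $a\in\mathcal L$, $\theta\in[0,1]$, and $w$ maximizes $\ell_a+\theta\kappa_a+\Gamma$, then $\kappa_a=\bar\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Theta(e,e'):=\sum_a\chi(e_a)e'_a$ on $\|(e,e')\|\le2$. Since $|\chi(e_a)|\le C|e_a|$, its gradient has norm at most $C$. For $k\ge2$, its $k$th derivative in a direction $(h_a,h_a')_a$ is at most $C_k\sum_a\|(h_a,h'_a)\|^k$ in absolute value. Hence $\|\nabla^k\Theta\|\le C_k$ for all $k\ge1$. Both sums in \eqref{eq:gate} are $\Theta$ evaluated at coordinates of $w$ along orthonormal vectors. This proves (ii).

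Choose $\gamma\le1/4$ so that $4\gamma\|\nabla^2\Theta\|\le1/2$. Then $\nabla^2\Gamma\preceq-\frac12I$. Write $\Gamma=\sum_a\Gamma_a$, where $\Gamma_a$ collects the terms of leaf $a$. Each $\Gamma_a$ is concave, with value and gradient zero at the origin. Therefore $\Gamma_a\le0$, proving (i).

Choose $\bar\kappa:=\min\{4\gamma^2,\gamma^2/(8\|\chi''\|_\infty)\}$. There is a feasible point with $e_{a,0}=1$, $\bar e_a=4\gamma$, and $\|w\|^2=1+16\gamma^2$. At this point $e_{a,0}+\theta\kappa_a+\Gamma\ge\frac12+8\gamma^2$. At any feasible point, dropping the other leaves and using $e-e^2/2\le1/2$ gives
\[
e_{a,0}+\theta\kappa_a+\Gamma\le\tfrac12+\bar\kappa+4\gamma(\bar e_a)_+ .
\]
A maximizer thus has $\bar e_a\ge\gamma$, which proves (iii).
\end{proof}

\subsection{Hidden directions}

Exact function values reveal inner products with hidden vectors. The next standard fact shows that these are of little use in high dimension.

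\begin{lemma}[Adaptive probes]\label{lem:probe}
Let $v$ be uniform on the unit sphere of $\R^d$, and let $M<d$. Suppose that each of $q_1,\dots,q_M\in\R^d$ is a measurable function of the inner products of $v$ with the preceding ones. Then, for $\epsilon_0>0$,
\[
\Pr\big(|\ip v{q_l}|>\epsilon_0\|q_l\|\text{ for some }l\big)\le\frac M{(d-M)\epsilon_0^2}.
\]
\end{lemma}

\begin{proof}
Apply Gram--Schmidt, inserting a new direction by a fixed rule when necessary. This gives orthonormal $b_1,\dots,b_M$ with $q_l\in\operatorname{span}(b_1,\dots,b_l)$, where $b_l$ is a function of $\ip v{b_1},\dots,\ip v{b_{l-1}}$. By induction, conditionally on these numbers, the remaining component of $v$ is rotation invariant in a space of dimension $d-l+1$. Thus $\E\ip v{b_l}^2\le1/(d-M)$. The event in question implies $\sum_l\ip v{b_l}^2>\epsilon_0^2$, so Markov's inequality gives the claim.
\end{proof}

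\section{The stochastic NC--C lower bound}\label{sec:main}

\subsection{Objective and stochastic oracle}

Put $\lambda:=\bar\kappa c_s/6$ and $\eta:=\lambda/4$. Appendix~\ref{app:inst} fixes a large universal constant $\mu$, and then a small constant $\delta\le1/12$ that depends only on $p$. Set
\begin{equation}\label{eq:par}
\begin{gathered}
\beta:=\frac{2\varepsilon}{\eta\delta L},\qquad\alpha:=\delta L\beta^2,\qquad n:=\max\Big\{1,\Big\lfloor\frac{\sigma^2D^2}{L^2\beta^4}\Big\rfloor\Big\},\\
J:=\Big\lfloor\log_2\frac\Delta{L\beta^2}\Big\rfloor,\qquad J_0:=\min\Big\{J,\Big\lfloor\log_2\frac{D^2}{\beta^2}\Big\rfloor\Big\}.
\end{gathered}
\end{equation}
We assume $\varepsilon\le\frac12\eta\delta\min\{\sqrt{L\Delta},LD\}$, so that $J_0\ge0$.

\paragraph{Variables.}
Each node $a$ has a primal block $u^a\in\R^d$, a copy $\zeta^a\in\R^d$, and a hidden unit vector $v_a\in\R^d$. Let $u^{(j)}$ and $\zeta^{(j)}$ collect the blocks of height $j$.

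For $j\le J_0$, the copy is a dual variable with $\|\zeta^{(j)}\|\le10$, and there is one more dual variable $\tau_j\in[0,1]$. For $j>J_0$, the copy is a function of the primal variable:
\[
\zeta^{(j)}:=\varrho(u^{(j)}),\qquad\varrho(u):=\big(1-S(\|u\|^2/\bar R^2-1)\big)u,\qquad\bar R:=\mu2^J .
\]
Such heights occur only when $\Delta>LD^2$. The last dual variable is $w$. We evaluate $\varphi$ at $t_a:=\ip{v_a}{\zeta^a}$ and at the leaf parameters \eqref{eq:leaf}.

\paragraph{Objective.}
Let $\sat(q):=\int_0^q(1-S(t-1))\,dt$. This function equals $q$ for $q\le1$, is positive for $q>0$, and is constant for $q\ge2$. For $j\le J_0$, put
\[
\mu_j:=\mu2^j,\qquad q_j:=\|u^{(j)}\|^2-64,\qquad M_j:=1+\frac{D^2}{\beta^2\omega_j^2},
\]
and
\begin{equation}\label{eq:Q}
Q_j:=\frac{\lambda\omega_j}2\|\zeta^{(j)}\|^2-\frac{\mu_j}2\|u^{(j)}-\zeta^{(j)}\|^2+\mu_j\big[q_j-\tau_jM_j\sat(q_j/M_j)\big].
\end{equation}
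The first term returns unused coordinates to zero, and the second makes $\zeta^{(j)}$ follow $u^{(j)}$. The maximum of the third over $\tau_j$ is $\mu_j(q_j)_+$, which penalizes primal points too large to be copied. The normalized sample is
\[
\mathcal H(u,\zeta,\tau,w;i):=\varphi+\Gamma(w;i)+\sum_{j\le J_0}Q_j+\sum_{j>J_0}\frac{\lambda\omega_j}2\|u^{(j)}\|^2 .
\]
We write $\mathcal H$ without an index for its average over $i\in\{1,\dots,n\}$.

\paragraph{Scaling.}
Let $\nu_j:=\min\{j+1,\ J_0-j+1,\ \sqrt{J_0+1}\}$. The actual variables are
\begin{equation}\label{eq:scale}
x^a:=\beta\omega_{h(a)}u^a,\qquad y:=\Big(\Big(\frac D{30\nu_j}(\zeta^{(j)},\tau_j)\Big)_{j\le J_0},\ \frac D4w\Big).
\end{equation}
Thus $X$ is a whole Euclidean space, and $Y$ is a product of balls and intervals. Neither depends on the hidden vectors $v_a,v_{a,i}$. Define $f(x,y;i):=\alpha\mathcal H(u,\zeta,\tau,w;i)$ with $i$ uniform, and $F:=\E_if(\cdot;i)$.

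\begin{lemma}[Admissibility and stationarity barrier]\label{lem:inst}
For every $d$ and every choice of hidden unit vectors:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $F\in\mathcal F_p(L,\Delta,D)$, and $\|\nabla^2F\|\le L/2$ on $X\times Y$.
\item The samples are $C^\infty$ and $(p,\sigma)$-regular.
\item If $\SOS(x)\le2\varepsilon$, then $\ip{v_o}{x^o}>\|x^o\|/9$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:inst}. By (iii), an algorithm succeeds only if it finds the hidden vector of the root.

\subsection{Revelation of hidden directions}

Let $n':=\lfloor\gamma^2n/400\rfloor$. Assign consecutive rounds to the nodes in the order $\prec$, giving one round to each internal node and $n'+2$ rounds to each leaf. The total number of assigned rounds satisfies
\begin{equation}\label{eq:N0}
N_0>2^J(n'+1)\ge c_p\Big(\frac{L\Delta}{\varepsilon^2}+\frac{L^3D^2\Delta\sigma^2}{\varepsilon^6}\Big)
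\end{equation}
for some $c_p>0$ depending only on $p$. Indeed, $2^J\ge\Delta/(2L\beta^2)$, $n'+1\ge\max\{1,\gamma^2n/400\}$, and $n\ge\sigma^2D^2/(2L^2\beta^4)$.

For a round $m$ assigned to node $a$, obtain a \emph{surrogate} $f_m$ from $f$ as follows.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Replace every hidden vector belonging to a node $b\succ a$ by zero.
\item If $a$ is a leaf and $m$ is not its last round, also set $v_a=0$ and $\kappa_a=0$.
\item If $a$ is a leaf and $m$ is its first round, also set $v_{a,1}=\dots=v_{a,n}=0$.
\end{enumerate}
In the $n'$ middle rounds of a leaf $a$, the function $f_m(\cdot;i)$ involves only $v_{a,i}$ among $v_{a,1},\dots,v_{a,n}$. The vector $v_o$ appears in no surrogate before round $N_0$.

For a hidden vector $v$ and a point $z$, let $z^{[v]}$ be the normalized block of $z$ paired with $v$. This block is $w^{a,i}$ for $v_{a,i}$. For $v_a$, it is $\zeta^a$ if $h(a)\le J_0$ and $u^a$ otherwise. Set
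\[
\epsilon_0:=\frac\gamma{20\bar R},\qquad r_0:=\frac{\gamma D}{60\sqrt{J_0+1}} .
\]
We say that $z$ \emph{misses} $v$ if $|\ip v{z^{[v]}}|\le\epsilon_0\|z^{[v]}\|$. For a round $m$ of node $a$, a feasible point $z$ is \emph{$m$-safe} if both of the following hold.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item It misses $v_b$ for all $b\succeq a$, and $v_{b,0}$ for all leaves $b\succ a$. In the first round of a leaf $a$, it also misses $v_{a,0}$.
\item If $a$ is a leaf and $m$ is not its last round, then $\bar e_a\le\gamma/3$ at $z$.
\end{enumerate}
None of the vectors listed in (S1) appears in a surrogate before round $m$.

\begin{lemma}[Agreement on a ball]\label{lem:local}
If $z$ is $m$-safe, then $f(\cdot;i)=f_m(\cdot;i)$ on $B_{r_0}(z)$ for every $i$. All derivatives of these functions also agree at $z$.
\end{lemma}

\begin{proof}
Consider a point of $B_{r_0}(z)$ and a node $b\succeq a$ of height $j$. If $j\le J_0$, then at this point
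\[
|t_b|\le10\epsilon_0+30\nu_jr_0/D\le1 .
\]
If $j>J_0$, then $\beta\omega_j\ge\beta2^{j/2}>D$, so $u^{(j)}$ is within $r_0/D$ of its value at $z$. Either the cutoff in $\varrho$ vanishes and $t_b=0$, or $\|z^{[v_b]}\|\le\sqrt2\bar R+r_0/D\le2\bar R$. In the latter case $|t_b|\le2\bar R\epsilon_0+r_0/D\le1$. Similarly, if $z$ misses $v_{b,0}$, then $e_{b,0}\le2\epsilon_0+4r_0/D\le1/2$ on the ball, so $\chi(e_{b,0})=0$ there.

By Lemma~\ref{lem:tree}(iv), step (a) therefore leaves $\varphi$ unchanged on the ball, and it also leaves $\Gamma(\cdot;i)$ unchanged. When step (b) applies, (S2) gives $\bar e_a\le\gamma/3+4r_0/D<\gamma/2$ on the ball. Thus $\kappa_a$ is already zero, and $t_a$ has no effect by Lemma~\ref{lem:tree}(iv). When step (c) applies, $\chi(e_{a,0})=0$, so this step changes nothing either. The derivatives agree because $z$ is a limit of interior points of $B_{r_0}(z)$.
\end{proof}

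\subsection{Complexity lower bound}

\begin{theorem}[Stochastic NC--C lower bound at every order]\label{thm:main}
There is a universal $c_*>0$, and for every $p\ge1$ there is $c_p>0$, with the following property. Let $L,\Delta,D>0$, $\sigma\ge0$, $K\ge1$, and
\begin{equation}\label{eq:range}
0<\varepsilon\le c_p\min\{\sqrt{L\Delta},LD\},\qquad0\le r\le\frac{c_*D}{\sqrt{\log(LD/\varepsilon)}} .
\end{equation}
Consider any randomized algorithm with batch size $K$ that uses the ball oracle of radius $r$ for at most
\begin{equation}\label{eq:budget}
c_p\Big(\frac{L\Delta}{\varepsilon^2}+\frac{L^3D^2\Delta\sigma^2}{\varepsilon^6}\Big)
\end{equation}
rounds. Then there is an $F\in\mathcal F_p(L,\Delta,D)$, with unconstrained primal variable and $(p,\sigma)$-regular $C^\infty$ samples, on which
\[
\Pr\big(\SOS(\widehat x)>2\varepsilon\big)\ge\tfrac34,\qquad\text{and hence}\qquad\E\,\SOS(\widehat x)>\varepsilon .
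\]
If $\Delta\le LD^2$, the samples have the form $H(x)+\ip{\Psi(x)}y-g(y;i)$, where $\E_ig(\cdot;i)$ is convex on $Y$. The maps $H$ and $\Psi$ depend only on the parameters and may be given to the algorithm.
\end{theorem}

\begin{proof}
Take $c_p\le\eta\delta/2$ small enough for \eqref{eq:N0}, and let $c_*:=\gamma/120$. Since $\beta\ge\varepsilon/L$ and $\log(LD/\varepsilon)\ge1$, we have $J_0+1\le4\log(LD/\varepsilon)$. Hence $r\le r_0$. The number of rounds $N$ is less than $N_0$.

Draw the hidden vectors independently and uniformly from the unit sphere. Let the algorithm choose the sample index $i_m$ of each round. This only strengthens it, because it can generate uniform indices from its seed. Say that a hidden vector is \emph{released} in the first round $m$ in which it appears in the formula for $f_m(\cdot;i_m)$. Call a query in round $m$ \emph{good} if it misses every vector not released before that round.

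A good query satisfies (S1). When (S2) applies, at most $n'$ of the vectors $v_{a,1},\dots,v_{a,n}$ have been released. Cauchy--Schwarz and $\|w\|\le2$ then give
\[
\bar e_a\le2\sqrt{n'/n}+2\epsilon_0\le\gamma/5 .
\]
So good queries are safe. Stop the run at the first round containing a query that is not good, before answering that round. By Lemma~\ref{lem:local}, every answer in the stopped run is determined by $F(z)$ and the surrogate $f_m(\cdot;i_m)$.

Fix a hidden vector $v$, and condition on the seed and on all other hidden vectors. Before the release of $v$, the surrogates used in the run do not involve it. Both the value $F(z)$ and the stopping rule involve $v$ only through the numbers $\ip v{z^{[v]}}$. Consequently, the blocks $z^{[v]}$ queried up to and including the round of its release form an adaptive sequence as in Lemma~\ref{lem:probe}. The vector $v_o$ is never released. For it, append the probe $\widehat x^o$ if the run is not stopped. Pad all sequences with zeros to length $M:=NK+1$.

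Neither $M$, nor $\epsilon_0$, nor the number of hidden vectors depends on $d$. For large $d$, Lemma~\ref{lem:probe} and a union bound show that, with probability at least $3/4$, the run is never stopped and
\[
|\ip{v_o}{\widehat x^o}|\le\epsilon_0\|\widehat x^o\|\le\|\widehat x^o\|/9 .
\]
On this event $\SOS(\widehat x)>2\varepsilon$ by Lemma~\ref{lem:inst}(iii). By averaging, some fixed choice of hidden vectors gives the same probability bound.

Finally, $\Delta\le LD^2$ implies $J_0=J$. The primal variable then occurs only in the terms $Q_j$. The parts of these terms that involve $x$ are affine in $y$ and contain no hidden vector, so they define $H$ and $\Psi$. The function $\E_ig(\cdot;i)$ is convex because $F(x,\cdot)$ is concave.
\end{proof}

The required dimension is polynomial in $K$, $n$, and $L\Delta/\varepsilon^2$. In the regime $\bar L\ge L$ and $\sigma\le\bar LD/4$ of \cite{songxu}, every sample gradient is $\bar L$-Lipschitz, since $L/2+\sigma/D\le\bar L$. The case $p=1$, $r=0$ therefore gives their stochastic term for all randomized algorithms with any prescribed batch size.

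If other positive bounds are prescribed for the derivatives of $F$ and of the noise, our instance meets them after $L$ and $\sigma$ are decreased. The proof of Lemma~\ref{lem:inst}(iii) works for every Moreau parameter $1/(2L')$ with $L'\ge L$. The exponent $6$ is thus independent of our normalization.

\subsection{A matching first-order upper bound}

The rate $O(\varepsilon^{-6})$ is known \cite{rafique,sapd,spde}. We include the usual proximal argument to match our gap parameter and stationarity criterion. It uses the following guarantee for Euclidean stochastic mirror-prox \cite{jnt}. Suppose that a convex--concave function has an $L_0$-Lipschitz gradient on a product of compact convex sets of diameter $R_0$. Then $N$ unbiased gradient samples with variance at most $\sigma^2$ give expected duality gap at most $C(L_0R_0^2/N+\sigma R_0/\sqrt N)$.

\begin{proposition}\label{prop:upper}
If $0<\varepsilon\le\min\{\sigma,\sqrt{L\Delta},LD\}$, then $CL^3D^2\Delta\sigma^2\varepsilon^{-6}$ stochastic gradients suffice to find an $\varepsilon$-stationary point of any $F\in\mathcal F_1(L,\Delta,D)$.
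\end{proposition}

\begin{proof}
Let $\delta_0:=\varepsilon^2/(64L)$ and $x_0:=0$. Given $x_m$, apply mirror-prox to $F(x,y)+L\|x-x_m\|^2$ on $\{x\in X:\|x-x_m\|\le D\}\times Y$, with expected gap at most $\delta_0$. This takes $CL^2D^2\sigma^2\varepsilon^{-4}$ calls. Let $x_{m+1}$ be the primal output.

Put $\psi:=\Phi+L\|\cdot-x_m\|^2$ and $d_m:=\|x_m-x_m^+\|$. Strong convexity gives $\psi(x_m)-\psi(x_m^+)\ge Ld_m^2/2$. Moving from $x_m$ toward $x_m^+$ by the distance $\min\{d_m,D\}$ and using convexity, we obtain
\[
\E\Phi(x_{m+1})\le\E\psi(x_{m+1})\le\E\Phi(x_m)-\tfrac L2\E\big[d_m\min\{d_m,D\}\big]+\delta_0 .
\]
Run $T:=\lceil\Delta/\delta_0\rceil$ steps and output $x_m$ for a uniform $m\in\{0,\dots,T-1\}$. Summing gives $\E[d_m\min\{d_m,D\}]\le4\delta_0/L=\theta^2$, where $\theta:=\varepsilon/(4L)\le D$. Splitting according to whether $d_m\le D$ yields $\E d_m\le\theta+\theta^2/D\le2\theta$. Thus $\E\,\SOS(x_m)\le\varepsilon$.
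\end{proof}

Theorem~\ref{thm:main} and Proposition~\ref{prop:upper} together give the exact order.

\begin{corollary}[Optimal complexity]\label{cor:tight}
Assume \eqref{eq:range} and $\varepsilon\le\sigma$. For every batch size, the optimal number of rounds for $\mathcal F_p(L,\Delta,D)$ with $(p,\sigma)$-regular samples is $\Theta(L^3D^2\Delta\sigma^2\varepsilon^{-6})$, with constants depending only on $p$.
\end{corollary}

\section{A quantum lower bound}\label{sec:quantum}

Consider samples indexed by a uniform $i\in\{1,\dots,n\}$. A quantum algorithm fixes a finite set of feasible query points. It also fixes any rule that encodes $z$, $i$, the derivatives of $f(\cdot;i)$ at $z$, and the restriction of $f(\cdot;i)$ to $B_r(z)$ as a bit string $\mathsf A_f(z,i)$ of fixed finite length. One call applies
\[
O_f:\ |z,i,b\rangle\longmapsto|z,i,b\oplus\mathsf A_f(z,i)\rangle .
\]
Between calls the algorithm applies arbitrary unitaries, independent of $f$, on a finite-dimensional space. It obtains its output by a final measurement. Exact values of the mean $F$ are excluded, since quantum access to them would reveal $\nabla F$ \cite{jordan}.

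\begin{theorem}[Quantum lower bound]\label{thm:quantum}
Under \eqref{eq:range}, the conclusions of Theorem~\ref{thm:main} hold for every quantum algorithm whose number of calls is at most \eqref{eq:budget}.
\end{theorem}

\begin{proof}
Draw the hidden vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. Let $N<N_0$ be the number of calls. In the \emph{surrogate run}, the $m$th call is $O_{f_m}$. Let $\psi_m$ be the state of this run just before that call, and let $\psi_{N+1}$ be its final state. Let $\psi'$ be the final state of the true run, and let $\Pi_m$ project onto the query points that are not $m$-safe. Replacing calls one at a time and using Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:hybrid}
\|\psi'-\psi_{N+1}\|\le\sum_{m=1}^N\|(O_f-O_{f_m})\psi_m\|\le2\sum_{m=1}^N\|\Pi_m\psi_m\| .
\end{equation}
We show that $\E\|\Pi_m\psi_m\|^2\to0$ as $d\to\infty$, uniformly over algorithms.

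The state $\psi_m$ is independent of the vectors listed in (S1). By Hoeffding's inequality, a fixed query fails to miss any given one of them with probability at most $2e^{-\epsilon_0^2d/2}$. Their number does not depend on $d$, so the contribution of (S1) tends to zero.

Suppose that (S2) applies to a leaf $a$. Condition on all hidden vectors except $\mathbf v:=(v_{a,1},\dots,v_{a,n})$. At most $n'$ earlier calls depend on $\mathbf v$. Each has the form
\[
\sum_{i=1}^n\ \sum_{v\in\{\pm d^{-1/2}\}^d}\mathbf 1\{v_{a,i}=v\}\,O_{i,v},
\]
with operators $O_{i,v}$ independent of $\mathbf v$. Expanding the product shows that $\psi_m$ lies in a subspace that is independent of $\mathbf v$ and has dimension at most $(n2^d)^{n'}$. Let $\Pi$ project onto this subspace, and let $\Pi^z$ project onto query point $z$. Then $\|\Pi^z\psi_m\|^2\le\operatorname{tr}(\Pi^z\Pi)$.

For fixed $z$, Hoeffding's inequality and $\|w\|\le2$ give $\Pr(\bar e_a>\gamma/3)\le e^{-\gamma^2nd/72}$. If $2^d\ge n$, it follows that
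\[
\E\sum_z\mathbf 1\{\bar e_a(z)>\gamma/3\}\,\|\Pi^z\psi_m\|^2
\le e^{-\gamma^2nd/72}\operatorname{tr}\Pi
\le e^{-\gamma^2nd/72}\,4^{dn'}
\le e^{-\gamma^2nd/100}.
\]
Hence the expectation of the right side of \eqref{eq:hybrid} tends to zero.

The state $\psi_{N+1}$ is independent of $v_o$. Its output therefore satisfies $\ip{v_o}{\widehat x^o}>\|\widehat x^o\|/9$ with probability at most $e^{-d/162}$. Output probabilities in the two runs differ by at most $2\|\psi'-\psi_{N+1}\|$. For large $d$, the true output thus satisfies this inequality with probability at most $1/4$. Lemma~\ref{lem:inst}(iii) and averaging finish the proof.
\end{proof}

\section{Conclusion}\label{sec:end}

At high accuracy, stochastic first-order methods are optimal for NC--C problems at every order of smoothness. Higher derivatives, adaptive sample reuse, access to samples on large balls, and quantum queries all leave the dimension-free exponent at $6$. For $\Delta\le LD^2$, one unknown convex function on the dual domain is enough to force $\Theta(\varepsilon^{-2})$ successive estimation problems, each costing $\Theta(\varepsilon^{-4})$ calls.

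The construction has three limits. It does not cover radii equal to a fixed fraction of $D$. Its flat regions make it infinitely differentiable but not analytic. Finally, as in \cite{songxu}, concavity in $y$ holds for the mean objective and not for individual samples.

\appendix

\section{Properties of the tree chain}\label{app:tree}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
\textbf{(i) Range and leaf terms.}
We show by induction that $0\le G_a\le B_{h(a)}$. For leaves this holds because $B_0=5$. At height $j+1$, the inner switch in \eqref{eq:rec} lies in $[0,E_j]$. Hence
\[
0\le G_a\le\omega_j+B_j+E_j=2B_j+\tfrac72\omega_j=B_{j+1}.
\]
It follows that $0\le\varphi\le\omega_J+B_J\le12\cdot2^J$. These bounds also show that every switch $[A\mid A']_a$ in the definition of $\varphi$ has $A\ge A'$.

For an internal node, \eqref{eq:rec} can be written as
\[
G_a=\psi_a+(1-s_{a0})G_{a0}+s_{a0}(1-s_{a1})G_{a1},
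\]
where $\psi_a$ depends only on $(t_a,t_{a0},t_{a1})$. Its partial derivatives of order $l\ge0$ are bounded by $C_l2^{h(a)}$. Putting $\psi_a:=G_a$ for leaves and expanding gives
\begin{equation}\label{eq:expand}
\varphi=\omega_JR(t_o)+\sum_aW_a\psi_a .
\end{equation}
This proves the statement about leaf terms.

\medskip\noindent\textbf{(ii) Monotonicity.}
The switch $[A\mid A']_a$ enters $\varphi$ with coefficient $U_a$. The only other occurrence of $t_a$ is in $\omega_{h(a)}P(t_a)$, which enters with coefficient $V_a$. By the chain rule,
\[
\partial_{t_a}\varphi=U_a\big(\omega_{h(a)}R'(t_a)-s'(t_a)(A-A')\big)+V_a\omega_{h(a)}P'(t_a).
\]
The inequalities follow from $s'\ge0$, $A\ge A'$, and $R',P'\le0$. If $U_a=0$, then $V_a=0$. If $|t_a|>4$, then $s'$, $R'$, and $P'$ all vanish at $t_a$.

\medskip\noindent\textbf{(iii) Derivatives.}
Let $Z_{j,l}:=\sum_{h(a)=j}|W_a^{(l)}|$. Set $Z_{J+1,0}:=1$ and $Z_{J+1,l}:=0$ for $l\ge1$. The weights of two siblings of height $j$ are obtained from their parent's weight by multiplying by $1-s_{a0}$ and $s_{a0}(1-s_{a1})$. These factors are nonnegative, their sum is at most one, and their $i$th derivatives are bounded by $C_i\rho_j^i$. The root has the single factor $1-s_o$. Leibniz's rule gives
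\[
Z_{j,l}\le Z_{j+1,l}+C_l\sum_{i=1}^l\rho_j^i\,Z_{j+1,l-i}.
\]
We claim that $Z_{j,l}\le C_l\bar\rho_j^{\,l}$. For $l=0$ this is \eqref{eq:weights}. If it holds for smaller orders, then $Z_{j,l}\le Z_{j+1,l}+C_l\rho_j\bar\rho_j^{\,l-1}$. Summing over the heights from $j$ to $J$ proves the claim.

For a node of height $j$ we have $|\psi_a^{(l)}|\le C_l2^j\bar\rho_{(j-1)_+}^{\,l}$. Applying Leibniz's rule to \eqref{eq:expand} yields
\[
|\varphi^{(k)}|\le C_k\sum_j2^j\bar\rho_{(j-1)_+}^{\,k}\le3C_k\sum_j2^j\bar\rho_j^{\,k}.
\]
For $k=1$, exchanging the sums gives $\sum_j2^j\bar\rho_j\le2\sum_i2^i\rho_i$. For $k=2$, Cauchy--Schwarz gives $\bar\rho_j^{\,2}\le C2^{-j/2}\sum_{i\ge j}2^{i/2}\rho_i^2$. Exchanging the sums then gives $\sum_j2^j\bar\rho_j^{\,2}\le C\sum_i2^i\rho_i^2$.

\medskip\noindent\textbf{(iv) Zero-chain property.}
On the given set, $s_b=0$ and $R(t_b)=1$ for all $b\succeq a$. The variables of such a node therefore enter only through $V_b\omega_{h(b)}P(t_b)$ if $b$ is internal, and only through $W_b(\ell_b+\kappa_bP(t_b))$ if $b$ is a leaf.

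Let $b\succ a$, and let $b^-\succeq a$ be its predecessor. If $b$ is internal, then $b^-=b1$, and $V_b$ contains the factor $s_{b^-}=0$. If $b$ is a leaf, it is the leftmost leaf of the subtree rooted at some right child $c1$, and $b^-=c0$. Then $W_b$ contains the factor $s_{c0}=0$. So these terms vanish for every $b\succ a$. If $a$ is a leaf with $\kappa_a=0$, its term does not involve $t_a$.
\end{proof}

\section{Proof of Lemma~\ref{lem:inst}}\label{app:inst}

\paragraph{Auxiliary estimates and the choice of $\mu$.}
Regard $\varphi$ as a function of free variables $\zeta=(\zeta^{(j)})_{j\le J}$ and $w$, with $\|w\|\le2$. For a direction $(\dot\zeta,\dot w)$, write $\|\dot\zeta\|_*^2:=\sum_j2^j\|\dot\zeta^{(j)}\|^2$. Apply Lemma~\ref{lem:tree}(iii) with $\rho_0=\|\dot\zeta^{(0)}\|+C\|\dot w\|$ and $\rho_j=\|\dot\zeta^{(j)}\|$ for $j\ge1$. It gives a universal $C_\varphi$ such that
\begin{equation}\label{eq:Cphi}
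\|\nabla_{\zeta^{(j)}}\varphi\|\le C_\varphi2^j,\qquad|\varphi''|\le C_\varphi\big(\|\dot\zeta\|_*^2+\|\dot w\|^2\big),
\end{equation}
where $\varphi''$ is the second derivative in this direction.

The map $u\mapsto(1-S(\|u\|^2-1))u$ vanishes outside the ball of radius $\sqrt2$, and its derivatives are bounded independently of the dimension. By rescaling, $\|\nabla^l\varrho\|\le C_l$ for all $l\ge1$ and $\bar R\ge1$. Let $C_\varrho$ be the bound for $l=1$, and set
\[
\mu:=\max\big\{C_\varphi+10,\ \ 1+C_\varphi+8C_\varphi^2,\ \ (2+C_\varrho C_\varphi)/\lambda\big\}.
\]
The choices \eqref{eq:par} imply
\begin{equation}\label{eq:amp}
\frac{\alpha2^j}{\beta^2\omega_j^2}=\delta L\Big(\frac89\Big)^j,\qquad
\alpha2^j\le\delta LD^2\,2^{j-J_0}\quad(j\le J_0),\qquad
\beta\omega_j>D\quad(j>J_0).
\end{equation}

\paragraph{(i) Membership in the class.}
\emph{Dual radius.}
Since $\sum_j\nu_j^{-2}\le1+\pi^2/3<5$, the scaling \eqref{eq:scale} gives $\|y\|^2\le D^2(505/900+1/4)<D^2$.

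\emph{Dual concavity.}
Fix $u$ and consider a dual direction. By Lemma~\ref{lem:tree}(i) and \eqref{eq:weights}, the second derivative of $\varphi$ in $w$ alone is at most $\bar\kappa\gamma^{-2}\|\chi''\|_\infty\|\dot w\|^2\le\|\dot w\|^2/8$. The bound \eqref{eq:Cphi} on the Hessian's quadratic form also bounds its mixed block. Therefore
\[
\varphi''\le C_\varphi\|\dot\zeta\|_*^2+2C_\varphi\|\dot\zeta\|_*\|\dot w\|+\tfrac18\|\dot w\|^2
\le(C_\varphi+8C_\varphi^2)\|\dot\zeta\|_*^2+\tfrac14\|\dot w\|^2 .
\]
The gate contributes at most $-\frac12\|\dot w\|^2$. The terms $Q_j$ contribute at most $-(\mu-1)\|\dot\zeta\|_*^2$, because $\lambda\omega_j\le2^j$ and $\tau$ enters through a separate linear term. The sum is nonpositive, so $F(x,\cdot)$ is concave.

\emph{Initial gap.}
After maximizing over $\tau_j$, the bracket in \eqref{eq:Q} becomes $(q_j)_+$. At $u=0$ we then have $Q_j\le0$ and $\Gamma\le0$. Hence $\Phi(0)\le12\alpha2^J\le12\delta\Delta\le\Delta$. For arbitrary $u$, take $w=0$, and for $j\le J_0$ let $\zeta^{(j)}$ be the projection of $u^{(j)}$ onto the ball of radius $8$. Then
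\[
\max_{\tau_j}Q_j\ge-\tfrac12\mu_j(\|u^{(j)}\|-8)_+^2+\mu_j(\|u^{(j)}\|^2-64)_+\ge0 .
\]
The other terms are nonnegative as well. Thus $\Phi\ge0$, and the gap is at most $\Delta$.

\emph{Derivatives.}
Fix $k\ge2$ and differentiate along a unit direction in $(x,y)$. We bound each part of $F$ by $C_k\delta LD^{2-k}$.

For $\alpha\varphi$, apply Lemma~\ref{lem:tree}(iii) with $\rho_j=C_k\nu_j/D$ for $j\le J_0$ and $\rho_j=C_k/(\beta\omega_j)$ for $j>J_0$. For $j>J_0$ we have $\bar\rho_j\le C_k/(\beta\omega_j)\le C_k/D$. For $j\le J_0$ we have $\bar\rho_j\le C_k(J_0-j+1)^2/D$. By \eqref{eq:amp},
\[
\alpha|\varphi^{(k)}|\le C_k\delta LD^{2-k}\Big(\sum_{j\le J_0}2^{j-J_0}(J_0-j+1)^{2k}+\sum_{j>J_0}(8/9)^j\Big)\le C_k\delta LD^{2-k}.
\]
For $\alpha\Gamma$, Lemma~\ref{lem:gate}(ii) gives the bound $C_k\alpha D^{-k}\le C_k\delta LD^{2-k}$.

The quadratic terms of height $j\le J_0$ have Hessian norm at most
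\[
C\alpha2^j\big((\beta\omega_j)^{-2}+\nu_j^2D^{-2}\big)\le C\delta L\big((8/9)^j+2^{j-J_0}\nu_j^2\big).
\]
Those of height $j>J_0$ have Hessian norm at most $\delta L(8/9)^j$. These bounds sum to at most $C\delta L$, and the higher derivatives vanish.

The remaining term of height $j\le J_0$ is
\[
-\alpha\mu_jM_j\,\tau_j\,\sat\Big(\frac{\|x^{(j)}\|^2}{\beta^2\omega_j^2+D^2}-\frac{64}{M_j}\Big),
\]
where $x^{(j)}:=\beta\omega_ju^{(j)}$. For $c\in[0,64]$, the function $x\mapsto\sat(\|x\|^2-c)$ is constant outside the ball of radius $9$. It and its derivatives are thus bounded independently of $c$ and of the dimension. The factor $\tau_j$ lies in $[0,1]$ and is linear in $y$, with slope $30\nu_j/D$. By \eqref{eq:amp}, the $k$th derivative of the displayed term is at most
\[
C_k\alpha\mu_jM_j\nu_jD^{-k}\le C_k\delta LD^{2-k}\,\nu_j\big(2^{j-J_0}+(8/9)^j\big).
\]
Since $\nu_j\le\min\{j+1,J_0-j+1\}$, the sum over $j$ is at most $C_k\delta LD^{2-k}$.

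Choosing $\delta$ small in terms of $p$ gives $\|\nabla^kF\|\le\frac12LD^{2-k}$ for $2\le k\le p+1$. This proves (i).

\paragraph{(ii) Regularity of the samples.}
All functions in the construction are $C^\infty$, and $f(\cdot;i)-F=\alpha(\Gamma(\cdot;i)-\Gamma)$. This difference vanishes when $n=1$. When $n>1$, we have $\alpha\sqrt n\le\delta\sigma D$. Lemma~\ref{lem:gate}(ii) then bounds its $k$th derivative by $C_k\alpha\sqrt nD^{-k}\le C_k\delta\sigma D^{1-k}$. Decreasing $\delta$ once more proves (ii).

\paragraph{(iii) Stationarity barrier.}
Suppose that $\SOS(x)\le2\varepsilon$. The function $F(x',y)+L\|x'-x\|^2$ is strongly convex in $x'$ and concave in $y$, and $Y$ is compact. It therefore has a saddle point $(x^+,y^+)$. At this point, $y^+$ maximizes $F(x^+,\cdot)$, and
\[
\|\nabla_xF(x^+,y^+)\|=2L\|x-x^+\|\le2\varepsilon .
\]
Let $(u,\zeta,\tau,w)$ be its normalized coordinates. Since $2\varepsilon=\eta\alpha/\beta$, we have $\|\nabla_{u^{(j)}}\mathcal H\|\le\eta\omega_j$ for every $j$.

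\medskip\noindent\emph{Step 1: Eliminating the primal variables.}
We show that for every height $j$ there is $\lambda_j\ge\lambda\omega_j$ with
\begin{equation}\label{eq:kkt}
\|\nabla_{\zeta^{(j)}}\varphi+\lambda_j\zeta^{(j)}\|\le\tfrac12\lambda\omega_j,\qquad\|\zeta^{(j)}-u^{(j)}\|\le1,
\end{equation}
and that $\lambda_j=\lambda\omega_j$ whenever $\|\zeta^{(j)}\|<7$. We omit the superscript $(j)$ in this step.

First let $j>J_0$. Then $\nabla_u\mathcal H=\nabla\varrho(u)^\top\nabla_\zeta\varphi+\lambda\omega_ju$. By \eqref{eq:Cphi}, $\|u\|\le(1+C_\varrho C_\varphi)2^J/\lambda<\bar R$. So $\varrho$ is the identity near $u$, and \eqref{eq:kkt} holds with $\lambda_j=\lambda\omega_j$.

Now let $j\le J_0$. Put $g_1:=\nabla_u\mathcal H$ and $g_2:=\nabla_\zeta\varphi+\lambda\omega_j\zeta$. Both have norm at most $\mu_j$. Differentiation in $u$ and optimality in $\zeta$ give
\begin{equation}\label{eq:pd}
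g_1=\mu_j(\zeta-u)+2\theta\mu_ju,\qquad g_2+\mu_j(u-\zeta)=\pi\zeta .
\end{equation}
Here $\theta:=1-\tau_j\sat'(q_j/M_j)\in[0,1]$. The multiplier $\pi$ is nonnegative and vanishes if $\|\zeta\|<10$. Optimality in $\tau_j$ gives $\theta=0$ if $\|u\|<8$, and $\theta=1$ if $\|u\|>8$.

If $\|u\|>8$, then \eqref{eq:pd} gives $(2\mu_j+\pi)\zeta=g_1+g_2$. Hence $\|\zeta\|\le1$ and $\|u\|=\|g_1/\mu_j-\zeta\|\le2$, a contradiction. So $\|u\|\le8$. The identity $(\mu_j+\pi)\zeta=\mu_ju+g_2$ now gives $\|\zeta\|\le9$. Therefore $\pi=0$, $\mu_j(\zeta-u)=g_2$, and $\|\zeta-u\|\le1$.

If $\theta>0$, then $\|u\|=8$. In that case $\|\zeta\|\ge7$ and $16\theta\mu_j=\|g_1-g_2\|\le2\mu_j$. Thus always $\theta\le1/8$, and $\theta=0$ when $\|\zeta\|<7$. Substituting $\mu_ju=\mu_j\zeta-g_2$ into the first equation of \eqref{eq:pd} gives
\[
g_2+\frac{2\theta\mu_j}{1-2\theta}\,\zeta=\frac{g_1}{1-2\theta}.
\]
The right side has norm at most $2\eta\omega_j=\lambda\omega_j/2$. This proves the claim with $\lambda_j:=\lambda\omega_j+2\theta\mu_j/(1-2\theta)$.

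\medskip\noindent\emph{Step 2: All weights $W_a$ are zero or one.}
We show by downward induction on $j$ that every node of height $j$ satisfies $W_a\in\{0,1\}$ and
\begin{equation}\label{eq:coord}
|\partial_{t_a}\varphi+\lambda\omega_jt_a|\le\tfrac12\lambda\omega_j .
\end{equation}
At most two nodes of height $j$ have $U_a\ne0$. This is clear for $j=J$. For $j<J$, the induction hypothesis and \eqref{eq:weights} show that at most one node of height $j+1$ has $W_a\neq0$, and only its children can qualify.

The block of $\nabla_{\zeta^{(j)}}\varphi$ at node $a$ is $(\partial_{t_a}\varphi)v_a$. By Lemma~\ref{lem:tree}(ii), this gradient lies in the span of at most two vectors $v_a$, placed in their own blocks, and both have $|t_a|\le4$. By \eqref{eq:kkt}, the component of $\zeta^{(j)}$ orthogonal to this span has norm at most $1/2$. Hence
\begin{equation}\label{eq:small}
\|\zeta^{(j)}\|^2\le16+16+\tfrac14<49 .
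\end{equation}
So $\lambda_j=\lambda\omega_j$, and \eqref{eq:kkt} implies \eqref{eq:coord}.

If $U_a=1$ and $t_a\in[2,3]$, then $\partial_{t_a}\varphi\le-c_s\omega_j\le-6\lambda\omega_j$, which contradicts \eqref{eq:coord}. Therefore $U_a=1$ forces $t_a\notin[2,3]$, and hence $s_a\in\{0,1\}$. For $j=J$, apply this to the root. For $j<J$, apply it first to the left child of the node with weight one, if such a node exists. The right child then has $U_a\in\{0,1\}$, and the same reasoning applies to it. This completes the induction.

\medskip\noindent\emph{Step 3: The root is complete.}
Suppose that $t_o\le3$. By Step 2, $t_o<2$ and $W_o=1$. Let $a$ be a node of least height $j$ with $W_a=1$. Then $s_a=0$, so $t_a\le2$.

If $a$ is internal, both children have weight zero, and \eqref{eq:weights} gives $V_a=1$. If $a$ is a leaf, all other leaves have weight zero. By Lemma~\ref{lem:tree}(i) and dual optimality, $w$ then maximizes $\ell_a+P(t_a)\kappa_a+\Gamma$. Lemma~\ref{lem:gate}(iii) gives $V_a=\kappa_a=\bar\kappa$. In both cases $V_a\ge\bar\kappa$.

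If $t_a\in[-1,2]$, Lemma~\ref{lem:tree}(ii) gives $\partial_{t_a}\varphi\le-\bar\kappa c_s\omega_j=-6\lambda\omega_j$. If $t_a<-1$, it gives $\partial_{t_a}\varphi+\lambda\omega_jt_a<-\lambda\omega_j$. Both cases contradict \eqref{eq:coord}. Hence $t_o>3$.

\medskip\noindent\emph{Step 4: Returning to $x$.}
By \eqref{eq:kkt} and \eqref{eq:small}, $\ip{v_o}{u^o}>2$ and $\|u^o\|\le8$. Since $\|x-x^+\|\le\varepsilon/L\le\beta$, the vector $x^o/(\beta\omega_J)$ is within distance one of $u^o$. Its inner product with $v_o$ therefore exceeds $1$, and its norm is at most $9$. This proves (iii).\qed

\end{document}
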